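# The Limits of Changing the Loss in Relative Reward Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

REBEL (Gao et al., 2024) optimizes a policy by least squares regression on the reward difference between two responses to a prompt. Its authors asked whether another loss would give first-order or gap-dependent bounds. We determine, up to logarithmic factors, the best worst-case regret attainable with *any* loss of the predicted difference and the two observed rewards, combined with *any* policy update. In our setting, rewards are noisy and bounded, and one response comes from a base distribution that covers an optimal policy with coefficient $C$. A finite class $\mathcal F$ realizes the reward differences, is accessed only through regression, and has size at least quasi-polynomial in the number of samples. Let $N\ge C$ be the sample size of a regression divided by $\ln|\mathcal F|$. Suppose the optimal policy always earns full reward, so that a first-order bound would be $C/N$. For $N\le C^2$, no loss improves on the square loss rate $\sqrt{C/N}$. For larger $N$, the optimal rate passes through infinitely many phases, beginning with $C/N^{3/4}$ and $C^{11/8}/N^{7/8}$ and approaching $C^2/N$. We also obtain the rate for positive optimal cost and for a reward gap, and we construct a loss that attains it.

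## 1 Introduction

When reinforcement learning is reduced to regression, the choice of loss affects the rate of learning. Foster and Krishnamurthy (2021) showed that least squares can miss the fast rates that are available when the optimal policy has small cost. They also showed that the log loss recovers these *first-order* rates.

REBEL (Gao et al., 2024) uses a different regression problem. Its regressor is a log-ratio of policies, which represents the reward only up to an unknown function of the prompt. REBEL cancels that function by fitting the difference between the rewards of two responses. With regression error $\epsilon$ and coverage coefficient $C$, its regret converges to $O(\sqrt{C\epsilon})$. The first open question of Gao et al. is whether a different loss would tighten this guarantee.

Cancelling the prompt-dependent term also discards the information that the log loss relies on: a reward difference does not reveal how noisy the two rewards are. ***How much can any loss on relative rewards gain over the square loss?***

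We answer this question for noisy rewards, a large finite class that realizes the reward differences, and REBEL's hybrid sampling scheme. Below, $N$ is the sample size of a regression divided by the log-size of the class, and $L$ bounds the cost of the optimal policy. We make three contributions.

1. **We prove a lower bound against all losses at once.** The loss may be any function of the predicted difference and the two rewards, and it may be chosen after seeing the data. The policy update is arbitrary, provided that it accesses the class only through regression. If $N\le C^2$ or $L\ge1/C$, and no gap is assumed, REBEL's $\sqrt{C/N}$ is optimal up to a constant.
2. **We construct a loss that matches the lower bound.** Combined with a greedy update under a coverage constraint, it is optimal up to logarithmic factors after $O(\ln N)$ iterations.
3. **We compute the optimal rate.** For $L=0$, no gap assumption, and $C^j\le N\le C^{j+1}$, the rate is
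$$\frac{C^2}{N}\Big(\frac{N}{C^{j+2}}\Big)^{2^{-j}}.$$
For $C^2/N\le L\le 1/C$ it is $C\sqrt{L/N}$. The usual first-order rate is $\sqrt{CL/N}+C/N$. Relative reward regression therefore admits first-order bounds, but for large $N$ they require squaring the coverage coefficient.

## 2 REBEL with an Arbitrary Loss

Prompts $x\sim\rho$ and responses $y$ range over finite sets. Each query of $(x,y)$ returns an independent reward $R\in[0,1]$ with mean $r(x,y)$. The gap of a response and the regret of a policy are
$$G(x,y)=\max_{y'}r(x,y')-r(x,y),\qquad \mathrm{Reg}(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\,G(x,y).$$
Let $\mu$ be a known base distribution. Let $\mathcal F$ be an indexed family of $[0,1]$-valued functions of $(x,y)$ with $\ln|\mathcal F|\le d$, where $d\ge1$. We study all algorithms of the following form.

> **Algorithm 1: Relative reward regression with arbitrary losses**
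>
> For $t=0,\dots,T-1$:
>
> 1. Choose a policy $\pi_t$.
> 2. Collect at most $n$ samples $(x,y,y',R,R')$, with $x\sim\rho$, $y\sim\pi_t(\cdot|x)$ and $y'\sim\mu(\cdot|x)$.
> 3. Choose a block $\mathcal D_t$ of at most $n$ consecutive samples among those collected so far, and a loss $\ell_t$.
> 4. Receive the following minimizer, with ties broken uniformly at random:
> $$f_t\in\arg\min_{f\in\mathcal F}\sum_{\mathcal D_t}\ell_t\big(f(x,y)-f(x,y'),\,R,\,R'\big).$$
>
> Output a policy $\hat\pi$.

Every choice may be randomized and may depend on $\rho$, $\mu$, the data so far, and the functions received so far. The algorithm has no other access to $\mathcal F$. Step 3 allows both fresh batches and pooled data.

To recover REBEL, let its candidate policies at iteration $t$ be $\pi\propto\pi_te^{\eta f}$ for $f\in\mathcal F$. Its objective is then step 4 with $\ell_t(p,R,R')=(p-R+R')^2$, and its update is $\pi_{t+1}\propto\pi_te^{\eta f_t}$. Cross-entropy, Huber and DPO-type losses give other instances.

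## 3 Understanding the Obstruction

This section is informal, and the proofs do not depend on it.

**The signal.** Consider a group of prompts with $C$ responses each. One response always succeeds, and the others fail with probability about $v$. Suppose this group contributes $ad$ failures to the dataset. The response favored by the true function never fails. A response favored by an unrelated function accounts for about $ad/C$ of the failures. The loss must detect this difference.

**The noise.** Add a second group with failure rate $v'>v$, contributing $a'd$ failures. On this group, let every function fluctuate randomly between $0$ and $v$. Among $e^d$ unrelated functions, some avoid about $d\sqrt{a'}$ of these failures by chance. A loss sees the same predicted differences and the same labels in both groups, so it cannot tell where a failure was avoided. The first group is hidden if
$$a\lesssim C\sqrt{a'},\qquad v\lesssim v'/\sqrt{a'}.$$
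The second condition prevents the true function's own fluctuations from being detected.

**The recursion.** On a hidden group the learner never finds the good response. It keeps generating failures there, and these can hide another group at a smaller scale. The number of hidden failures, divided by $d$, grows as $C,\ C^{3/2},\ C^{7/4},\dots$ toward the fixed point $C^2$. Each step produces one phase of the rate.

## 4 Theoretical Analysis

Throughout, $N=n/d$, the coefficient $C$ is an integer with $64\le C\le N$, $L\in[0,1]$, and $\Delta\in[0,1/4]$.

**Assumption 1 (Problem class).**

- *Relative realizability.* For some $f^\star\in\mathcal F$, the difference $r(x,y)-f^\star(x,y)$ does not depend on $y$.
- *Coverage.* Some policy $\pi^\star$ supported on responses of zero gap satisfies $\pi^\star\le C\mu$ pointwise.
- *Optimal cost.* The function $c^\star(x)=1-\max_y r(x,y)$ satisfies $\mathbb E\,c^\star(x)\le L$.
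- *Gap.* Every nonzero value of $G$ is at least $\Delta$.

Taking $L=1$ or $\Delta=0$ removes the corresponding condition. Least squares has error $\epsilon=O(1/N)$ in this setting, so the statistical term in Theorem 1 of Gao et al. (2024) is $O(\sqrt{C/N})$.

**The rate.** Put $m_0=M=\max\{C,NL\}$. For $j\ge1$ and $\delta\in(0,1]$, define
$$m_j=C\sqrt{m_{j-1}}=C^2(M/C^2)^{2^{-j}},\qquad h_j(\delta)=C^2(C^j\delta)^{-1/(2^j-1)},$$
$$H(\delta)=\inf_{j\ge1}\max\{h_j(\delta),m_1,\dots,m_{j-1}\}.$$
The term for $j=1$ is $h_1(\delta)=C/\delta$. In the language of Section 3, $H(\delta)d$ is the number of failures that can be hidden at gap $\delta$. Let $\delta^\star$ be the unique solution of $\delta=H(\delta)/N$, and set
$$\mathsf{Rate}=\frac{H(\max\{\delta^\star,\Delta\})}{N}.$$

**Theorem 1 (Lower bound for every loss).** *There is a universal constant $K$ such that the following holds with $\omega=(\log_2\log_2C)^K$. Suppose $d\ge\omega\ln(nT)$. For every instance of Algorithm 1, there is a problem satisfying Assumption 1 on which*
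$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\mathsf{Rate}/\omega.$$
*The problem has $C$ responses, uniform $\mu$, and binary rewards. If $\Delta=0$ and either $N\le C^2$ or $L\ge1/C$, then $\omega$ can be replaced by a universal constant.*

For the matching upper bound, write $\bar s=\max\{|s|,1/N\}$ and define
$$w(s)=\frac1{\bar s\,H(\bar s)},\qquad \ell(p,R,R')=\int_p^{R-R'}(R-R'-s)\,w(s)\,ds. \tag{1}$$
Start from $\pi_0=\mu$. At each iteration, regress on $n$ fresh samples with this loss, and at every prompt choose
$$\pi_{t+1}(\cdot|x)\in\arg\max_{\pi(\cdot|x)\le C\mu(\cdot|x)}\ \mathbb E_{y\sim\pi(\cdot|x)}f_t(x,y). \tag{2}$$
This update conditions $\mu$ on its top $1/C$ fraction according to $f_t$. The procedure uses $C$, $L$ and $N$, but not $\Delta$.

**Theorem 2 (A matching loss).** *Under Assumption 1, run (1)–(2) for $T=\lceil4\ln N\rceil$ iterations. With probability at least $1-Te^{-d}$,*
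$$\mathrm{Reg}(\pi_T)\le O(\ln^2N)\cdot\mathsf{Rate}.$$
*If $d\ge2\ln N$, the same bound holds in expectation.*

The proofs are in Appendices B and C. The next claim, proved in Appendix A, evaluates the rate.

**Claim 1.** *We always have $\mathsf{Rate}\le C\sqrt{L/N}+C^2/N$. Moreover:*

1. *If $\Delta=0$ and either $N\le C^2$ or $L\ge1/C$, then $\mathsf{Rate}=\sqrt{C/N}$.*
2. *If $\Delta=0$, $L=0$ and $C^j\le N\le C^{j+1}$, then $\mathsf{Rate}=(C^2/N)(N/C^{j+2})^{2^{-j}}$.*
3. *If $\Delta=0$ and $C^2/N\le L\le1/C$, then $\mathsf{Rate}=C\sqrt{L/N}$.*
4. *If $L=0$ and $\Delta\ge\delta^\star$, then $\mathsf{Rate}=C/(N\Delta)$ for $\Delta\ge C^{-1/2}$, and $\mathsf{Rate}=C^{4/3}/(N\Delta^{1/3})$ for $C^{-5/4}\le\Delta\le C^{-1/2}$.*

**Example 1.** For $L=\Delta=0$, the first four phases are as follows.

| Sample size | Optimal rate |
|---|---|
| $C\le N\le C^2$ | $C^{1/2}/N^{1/2}$ |
| $C^2\le N\le C^3$ | $C/N^{3/4}$ |
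| $C^3\le N\le C^4$ | $C^{11/8}/N^{7/8}$ |
| $C^4\le N\le C^5$ | $C^{13/8}/N^{15/16}$ |

At $N=C^{j+1}$, the optimal rate exceeds the first-order rate $C/N$ by the factor $C^{1-2^{-j}}$.

**Remark 1 (The data suffice for a first-order bound).** Suppose $\mu$ is uniform on $C$ responses, and let $y_f(x)$ maximize $f(x,\cdot)$. The variable $C\,\mathbf 1\{y'=y_f(x)\}(1-R')$ lies in $[0,C]$, and its mean is the cost of the policy $y_f$. By Bernstein's inequality, minimizing its empirical mean over $\mathcal F$ gives regret $O(\sqrt{CL/N}+C/N)$ with high probability from one batch. Theorem 1 thus separates relative reward regression from classical importance weighting on the same data.

**Remark 2 (Scope).** The proof of Theorem 1 applies to any criterion that depends on $f$ only through the multiset of triples $(f(x,y)-f(x,y'),R,R')$, even if it is not a sum. It does not cover prompt-dependent weights, such as those a critic could supply, or losses that use further responses. Theorem 2 changes REBEL's update as well as its loss. We do not claim that the exponential update attains the same rate, or that (1) is convex in $p$.

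## 5 Related Work

**Loss Functions and First-Order Bounds.** The closest work is Foster and Krishnamurthy (2021), who assume that absolute costs are realizable. They defeat least squares by letting noise on one context hide the signal on another, and they show that the log loss repairs this. We borrow that use of unequal noise levels. Our construction nests it over many scales and makes it work against every loss on differences. Wang, Kallus and Sun (2024) survey later first- and second-order results. The betting loss of Li and Jun (2025) adapts to unknown variances by comparing pairs of candidate functions on each sample, so it falls outside Algorithm 1.

**Relative Reward Regression.** Gao et al. (2024) introduced REBEL and posed the question studied here. Huang et al. (2026) prove guarantees for an on-policy square loss variant with softmax linear policies under base-model coverage. Lee et al. (2026) compare value regression with value difference regression on grouped offline data. Unknown context-dependent offsets also appear in semiparametric bandits (Krishnamurthy, Wu and Syrgkanis, 2018). To our knowledge, no earlier work gives a rate that is optimal over all losses on reward differences.

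**Techniques.** Building a loss from a weight function, as in (1), is the classical construction of scoring rules for a mean (Savage, 1971). Our contribution there is the choice of weight. Our count of indistinguishable functions is a random coding argument based on the method of types (Cover and Thomas, 2006).

## 6 Conclusion and Future Work

Within Algorithm 1 and under Assumption 1, we have determined up to logarithmic factors what a change of loss can achieve for large finite classes. Without a gap assumption, it can improve the worst-case rate by more than a constant only when $N>C^2$ and $L<1/C$.

Three questions remain. The first is how the rate changes when the loss sees a group of $k$ responses. The second is whether prompt weights learned from earlier regressions can restore the usual first-order rate. The third is whether a convex loss with REBEL's exponential update can match Theorem 2.

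## Appendix A: Proof of Claim 1

We first record the properties of $H$ used in all the proofs.

**Lemma 1.** *For $\delta\in(0,1]$:*

*(a) $H(\delta)$ is nonincreasing and $\delta H(\delta)$ is nondecreasing.*

*(b) $C\le H(\delta)\le\max\{C^2,m_1\}$, and $H(1)=C$.*

*(c) If $1\le m\le\max\{M,H(\delta)\}$, then $H(\delta/\sqrt m)\ge C\sqrt m$.*

*Proof.* Both properties in (a) hold for each $h_j$ and for constants. They are preserved by maxima and infima.

For (b), $j\le2^j-1$ gives $h_j(\delta)\ge C$, and $h_1(1)=C$. Also $h_j(\delta)\to C^2$ as $j\to\infty$, while $m_j$ moves monotonically toward $C^2$.

For (c), we bound each term in the infimum defining $H(\delta/\sqrt m)$. The first term is $C\sqrt m/\delta\ge C\sqrt m$. Fix $j\ge2$. If $m\le m_i$ for some $0\le i\le j-2$, then the $j$th term is at least $m_{i+1}\ge C\sqrt m$. Otherwise the hypothesis forces $m\le h_{j-1}(\delta)$. With $u=m/C^2$, this says
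$$u^{2^{j-1}-1}\le\frac1{C^{j-1}\delta}.$$
Multiplying by $\sqrt u$ gives $(\sqrt u)^{2^j-1}\le\sqrt m/(C^j\delta)$, which is $C\sqrt m\le h_j(\delta/\sqrt m)$. ∎

By (a), $H$ is continuous. Together with (b) and $C\le N$, this shows that $\delta^\star\in(0,1]$ exists and is unique.

*Proof of Claim 1.* The general upper bound follows from Lemma 1(b), since $m_1=\max\{C^{3/2},C\sqrt{NL}\}$.

The equation $\delta=h_j(\delta)/N$ has the solution $\delta_j=(C^2/N)(N/C^{j+2})^{2^{-j}}$. All the functions in the definition of $H$ are nonincreasing, so
$$\delta^\star=\inf_{j\ge1}\max\{\delta_j,m_1/N,\dots,m_{j-1}/N\}.$$

In case 1 we have $CM\ge N$. Hence $m_1/N\ge\sqrt{C/N}=\delta_1$, and the first term is the smallest.

In case 2, write $N=C^s$ and $\delta_i=(C^2/N)C^{g_i}$, where $g_i=(s-i-2)2^{-i}$. Since $g_{i+1}-g_i=(i+1-s)2^{-i-1}$, the smallest $\delta_i$ is $\delta_j$. The sequence $m_i=C^{2-2^{-i}}$ increases, and $g_j\ge-2^{1-j}$ gives $\delta_j\ge m_{j-1}/N$. Thus $\delta^\star=\delta_j$.

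In case 3 we have $M=NL\ge C^2$, so $m_i$ is nonincreasing and at least $C^2$. Since $\delta_j\to C^2/N$, we get $\delta^\star=\min\{\delta_1,m_1/N\}=C\sqrt{L/N}$.

In case 4, the first range gives $h_1(\Delta)\le m_1$, so $H(\Delta)=h_1(\Delta)$. The second gives $m_1\le h_2(\Delta)\le\min\{m_2,h_1(\Delta)\}$, so $H(\Delta)=h_2(\Delta)$. ∎

## Appendix B: Proof of Theorem 1

We construct a random problem that does not depend on the algorithm. With high probability, on every block of data, many wrong functions have exactly the same histogram of predictions and labels as $f^\star$. They then tie with $f^\star$ under every loss.

### B.1 The scales

Let $\bar\delta=\max\{\delta^\star,\Delta\}$, $\delta=\min\{\bar\delta,1/4\}$ and $m=H(\bar\delta)/4=N\cdot\mathsf{Rate}/4$. Since $H(\bar\delta)\le N\bar\delta$ and $\bar\delta/4\le\delta\le\bar\delta$,
$$\delta\ge\Delta,\qquad m\le H(\delta)/4,\qquad m\le N\delta.$$

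Let $j\ge1$ be the smallest index with $m\le m_j$. If $m>m_1$, then Lemma 1(b) forces $m\le C^2/4$. Also $m_i\ge C^{2-2^{-i}}\ge C^2/2$ once $2^i\ge\log_2C$. Therefore $j$ exists and is at most $\lceil\log_2\log_2C\rceil$. In the special case of the theorem, $m=\sqrt{CN}/4\le m_1$, so $j=1$.

Put $J=j+2$ and $\kappa=J^{-K_0}$, where $K_0$ is a large universal constant. In this appendix, $\lesssim$ hides a factor $J^{O(1)}$ that does not depend on $K_0$. It suffices to prove the theorem with $\omega$ replaced by a sufficiently large constant power of $J$.

**Lemma 2.** *There are values $1/2=v_0>\dots>v_j=\delta>v_{j+1}=0$ with $v_{l+1}\le v_l/2$, and positive masses $\rho_0,\dots,\rho_j$ with sum at most $1$, such that $A_l=n\rho_lv_l$ satisfies*
$$A_l\Big(\frac{v_{l+1}}{v_l}\Big)^2\le\kappa d\quad(0\le l\le j),\qquad \frac{A_l^2}{C^2}\le\kappa d\,A_{l-1}\quad(1\le l\le j), \tag{3}$$
$$A_0\le\kappa dM,\qquad A_j=\kappa dm/16. \tag{4}$$

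*Proof.* Let $a_l=C^2(m/C^2)^{2^{j-l}}$, so that $a_j=m$ and $a_l^2=C^2a_{l-1}$. The inequality $m\le m_j$ gives $a_0\le M$. Minimality of $j$ gives $a_l>M\ge C\ge64$ for $1\le l<j$. In particular, $a_0>1$ if $j\ge2$.

Since $m\le H(\delta)$ and $m$ exceeds $m_1,\dots,m_{j-1}$, we have $m\le h_j(\delta)$. Equivalently,
$$\delta\prod_{l=0}^{j-1}\sqrt{a_l}=\delta\, C^j(m/C^2)^{2^j-1}\le1.$$
Set $v_j=\delta$, and $v_l=v_{l+1}\sqrt{a_l}/4\ge2v_{l+1}$ for $1\le l<j$. The last display gives $v_1\le4^{1-j}a_0^{-1/2}$. It follows that $v_1\le1/4$ if $j\ge2$, and $v_1=\delta\le1/4$ if $j=1$. With $v_0=1/2$ and $v_{j+1}=0$, we have $a_l(v_{l+1}/v_l)^2\le16$ for every $l$.

Take $\rho_l=\kappa a_l/(16Nv_l)$. Then $A_l=\kappa da_l/16$, which gives (3) and (4). The bound $m\le N\delta$ gives $\rho_j\le\kappa/16$. If $j\ge2$, then $m\le C^2$, so $a_l\le m$ and $\rho_l\le2^{l-j}\rho_j$. If $j=1$, then $\rho_0\le\kappa M/(8N)\le\kappa/8$. In both cases the masses sum to at most $1$. ∎

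### B.2 The random problem

There are $C$ responses, and $\mu$ is uniform. A prompt consists of a *level* $l\in\{0,\dots,j,\infty\}$ and an independent uniform index in $\{1,\dots,100(nT)^2\}$. Level $l\le j$ has probability $\rho_l$, and level $\infty$ has the remaining probability.

Draw $\lfloor e^d\rfloor$ functions, independently across functions and prompts, as follows.

- At level $\infty$, set $f=0$.
- At level $l\le j$, give each response an independent uniform value from $\{v_{l+1},\dots,v_{j+1}\}$. Then *raise* one uniformly chosen response to the value $v_l$. If $M>C$, omit the raising at level $0$.

Designate one of these functions as $f^\star$. Rewards are Bernoulli with mean $1-v_l+f^\star(x,y)$ at level $l\le j$, and with mean $1$ at level $\infty$.

Every realization satisfies Assumption 1. Realizability and coverage are immediate, and distinct values $v_l$ differ by at least $\delta\ge\Delta$. A response raised by $f^\star$ has mean reward $1$. Hence $c^\star=0$ everywhere if $M=C$. If $M>C$, then $\mathbb E\,c^\star\le\rho_0v_0\le M/N=L$ by (4).

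Let $Q_l$ be the law of the pair $u=(f(x,y),f(x,y'))$ for fixed distinct responses at level $l$. Call $u$ *special* if one coordinate equals $v_l$, and *ordinary* otherwise. We use three facts about the support of $Q_l$.

- Each ordinary pair has probability at least $1/(2J^2)$.
- If level $l$ has raising, each special pair has probability between $1/(CJ)$ and $1/C$, and their total probability is $2/C$.
- Every pair in the support of $Q_l$ is an ordinary pair of level $l-1$.

We attach a *record* to each sample. If the level is $\infty$ or $y=y'$, the record is null. On such samples all functions predict the difference $0$. Otherwise the record contains the level $l$, the failure indicators $z=(1-R,1-R')$, and the pair $u^f=(f(x,y),f(x,y'))$ for each $f\in\mathcal F$.

The *ideal law* of a record is the following. It is non-null with level $l$ with probability $\rho_l(1-1/C)$. Given $l$, the pairs $u^f$ are independent with law $Q_l$. Given these, $z_1$ and $z_2$ are independent Bernoulli variables with means $v_l-u_1^{f^\star}$ and $v_l-u_2^{f^\star}$.

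For the analysis only, we alter the records in three ways.

- If $f$ was returned by a regression before the sample was drawn, replace $u^f$ by a fresh draw from $Q_l$.
- If the prompt is a repeat or $f^\star$ has already been returned, keep the level and whether the record is null, and redraw the rest from the ideal law.
- After the algorithm stops, append independent ideal records until there are $nT$.

**Lemma 3.** *The $nT$ records are independent and have the ideal law.*

*Proof.* Condition on the history before a sample, including the earlier records and the identities of the returned functions. This history depends on an unreturned function only through its values at earlier prompts. At a new prompt, the unreturned functions therefore still have their independent prior laws, and the choice of $y$ is independent of their values there. Whatever $y$ is, $y'\ne y$ has probability $1-1/C$. By symmetry among responses, each unreturned function then has pair law $Q_l$. The alterations cover all remaining cases. So the conditional law of each record is the ideal law. ∎

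### B.3 Functions with identical histograms

Call $f\ne f^\star$ a *twin* on a block of records if the multisets of $(z,u^f)$ and of $(z,u^{f^\star})$, taken over the non-null records of the block, coincide.

**Lemma 4.** *Fix a block of $1\le n'\le n$ records. Condition on which records are null, and on their levels, failure indicators and pairs $u^{f^\star}$. With probability at least $1-8J^3e^{-\kappa d}$ over these data, each $f\ne f^\star$ is a twin with conditional probability at least $e^{-d/2}$.*

*Proof.* A *cell* is a triple $(l,z,u)$ with $u$ in the support of $Q_l$. A *row* consists of the cells with a given $(l,z)$. There are at most $4J^3$ cells. Let $O$ be the table of cell counts for $f^\star$. We will move counts between levels to obtain a table that has the same histogram of $(z,u)$ and is not too unlikely for an unrelated function.

Put $n_l=n'\rho_l(1-1/C)$. The numbers $n_lv_l$ equal $A_l$ times a common factor at most $1$, so they also satisfy (3).

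*Step 1: three mean tables.* Write $\mathrm{Ber}(1;v)=v$, $\mathrm{Ber}(0;v)=1-v$ and $|z|=z_1+z_2$. The mean of $O$ is
$$P(l,z,u)=n_lQ_l(u)\,\mathrm{Ber}(z_1;v_l-u_1)\,\mathrm{Ber}(z_2;v_l-u_2).$$
In the two Bernoulli factors, replace each $u_i<v_l$ by $0$. Call their resulting product $\beta_u$, and let $\bar\beta=\sum_uQ_l(u)\beta_u$. Define
$$\tilde P=n_lQ_l(u)\beta_u,\qquad U=n_lQ_l(u)\bar\beta,\qquad E=\tilde P-U.$$
In each row, $U$ is proportional to $Q_l$ and $E$ sums to zero.

Let $\beta=\mathrm{Ber}(z_1;v_l)\mathrm{Ber}(z_2;v_l)\ge v_l^{|z|}/4$. For ordinary $u$ we have $\beta_u=\beta$. For special $u$, checking the four values of $z$ gives
$$|\beta_u-\beta|\le\min\{\beta,\ v_l^{\max\{1,|z|\}}\}.$$
Thus $|\bar\beta-\beta|$ is at most $2/C$ times this minimum. In particular, $\bar\beta\ge\beta/2$.

Put $b_{l,z}=n_lv_l^{\max\{1,|z|\}}/C$, or $b_{l,z}=0$ if level $l$ has no raising. The preceding bounds give, in every cell,
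$$\tilde P\le4U,\qquad |E|\le3U,\qquad |E|\le2b_{l,z},\qquad U\gtrsim b_{l,z}. \tag{5}$$
In ordinary cells they also give $U\gtrsim n_lv_l^{|z|}$.

Let $\xi=v_{l+1}/v_l\le1/2$. Passing from $\tilde P$ to $P$ changes a Bernoulli factor by a relative amount at most $\xi$ if $z_i=1$, and at most $2v_l\xi\le\xi$ if $z_i=0$. For $z\ne(0,0)$ we get $|P-\tilde P|\le3\xi\tilde P$, and here $\tilde P\le2n_lv_l$. For $z=(0,0)$ we get $|P-\tilde P|\le6v_l\xi\tilde P$, and here $\tilde P\le n_l$. In both cases, (3) and (5) give
$$P\le10U,\qquad (P-\tilde P)^2/U\lesssim\xi^2n_lv_l\le\kappa d. \tag{6}$$

*Step 2: fluctuations.* Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. The inequality $\ln t\le t-1$ implies
$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/b.$$
Each entry of $O$ is binomial, so the Chernoff bound gives $\Pr[\mathrm{kl}(O,P)>\kappa d]\le2e^{-\kappa d}$. From now on, assume that $\mathrm{kl}(O,P)\le\kappa d$ in all cells. This event has the probability stated in the lemma, and it implies $|O-P|\le2\sqrt{P\kappa d}+\kappa d$. Consequently,
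$$\frac{(O-P)^2}{U}\lesssim\kappa d\quad\text{if }U\ge\kappa d,\qquad\quad \mathrm{kl}(O,U)\lesssim\kappa d\quad\text{if }U<\kappa d. \tag{7}$$
For the second bound, use $O\lesssim\kappa d$ and $\mathrm{kl}(O,U)\le\mathrm{kl}(O,P)+O\ln10+U$.

*Step 3: moving counts.* Call row $(l,z)$ *heavy* if $b_{l,z}\ge\sqrt\kappa\,d$. No row of level $0$ is heavy: either $b_{0,z}=0$, or $M=C$ and (4) gives $b_{0,z}\le\kappa d$.

On each heavy row, round the entries of $E$ up or down to integers $\bar E$ that still sum to zero. Since $\sqrt\kappa\,d\ge1$, we have $|\bar E|\le3b_{l,z}$. Set $\bar E=0$ everywhere else, including outside the cells and at level $j+1$. Define
$$O'(l,z,u)=O(l,z,u)-\bar E(l,z,u)+\bar E(l+1,z,u).$$
This integer table has the same row sums as $O$. It also has the same sum over $l$ for each $(z,u)$, because the corrections telescope.

A heavy row $(l,z)$ modifies its own cells, which have $U\gtrsim\sqrt\kappa\,d$ by (5). It also modifies ordinary cells of row $(l-1,z)$, which we call *receiving* cells. By (3),
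$$b_{l,z}^2\le\kappa d\;n_{l-1}v_{l-1}^{|z|},$$
where for $|z|=2$ we also use $v_l^2\le v_{l-1}$. Hence each receiving cell satisfies
$$U(l-1,z,u)\gtrsim\frac{b_{l,z}^2}{\kappa d}\ge d,\qquad \frac{\bar E(l,z,u)^2}{U(l-1,z,u)}\lesssim\kappa d. \tag{8}$$
For large $K_0$, every modified cell therefore has $U\ge\kappa d$.

In a cell $(l,z,u)$ with $U\ge\kappa d$, write
$$O'-U=(O-P)+(P-\tilde P)+(E-\bar E)+\bar E(l+1,z,u).$$
The first, second and fourth terms are controlled by (7), (6) and (8). In a heavy row, the third term has absolute value at most $1$. In any other row it equals $E$, and (5) gives $E^2/U\le6b_{l,z}<6\sqrt\kappa\,d$. Since $\kappa d\ge1$,
$$\frac{(O'-U)^2}{U}\lesssim\begin{cases}\kappa d&\text{in heavy rows},\\ \sqrt\kappa\,d&\text{in other rows}.\end{cases} \tag{9}$$

A modified cell either lies in a heavy row and has $U\gtrsim\sqrt\kappa\,d$, or is receiving and has $U\gtrsim d$. In both cases (9) gives $|O'-U|\lesssim\kappa^{1/4}U$. So $O'\ge0$ for large $K_0$. Combining (9) with the second bound in (7), and increasing $K_0$ if necessary, we obtain
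$$\sum_{\text{cells}}\mathrm{kl}(O',U)\le d/4. \tag{10}$$

*Step 4: the probability of the new table.* We use the following bound (Cover and Thomas, 2006, Theorem 11.1.4). Among $k$ independent draws from a law $Q$ on $s$ symbols, any prescribed counts $(o_u)$ with sum $k$ occur with probability at least
$$(k+1)^{-s}\exp\Big(-\sum_uo_u\ln\frac{o_u}{kQ(u)}\Big).$$
The sum in the exponent equals $\inf_{t>0}\sum_u\mathrm{kl}(o_u,tQ(u))$.

Under our conditioning, the pairs $u^f$ in row $(l,z)$ are independent draws from $Q_l$, and different rows are independent. Recall that $U$ is proportional to $Q_l$ in each row. By (10), the table of $f$ equals $O'$ with probability at least
$$(n+1)^{-4J^3}e^{-d/4}\ge e^{-d/2},$$
using the assumption on $d$. A function with table $O'$ is a twin. ∎

### B.4 Completing the proof

Under the conditioning of Lemma 4, different functions are twins independently. On the good event of that lemma, the number of twins has mean at least $e^{d/2}/2$. By a Chernoff bound, it is at least $e^{d/2}/4\ge101T$ except with probability $\exp(-e^{d/2}/16)$.

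There are at most $(nT)^2$ blocks. By the assumption on $d$ and a union bound, every block of length at most $n$ has at least $101T$ twins with probability at least $0.99$. The probability that some prompt repeats is at most $0.01$.

Suppose all these blocks have that many twins and no prompt repeats. Consider the first regression that returns $f^\star$, if there is one. Fewer than $T$ functions were returned earlier, and the records of all other functions contain their actual values. So at least $100T$ other functions have the same empirical loss as $f^\star$, whichever block and loss were chosen.

A given regression returns $f^\star$ in the presence of that many ties with probability at most $1/(100T)$. Summing over regressions and adding the two failure probabilities shows that $f^\star$ is ever returned with probability at most $0.03$.

Condition on a final history in which $f^\star$ was never returned. At each unseen prompt of level $j$, the response raised by $f^\star$ is still uniform, and every other response has gap $\delta$. At least a $0.99$ fraction of these prompts is unseen. By (4),
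$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge0.97\cdot0.99\,(1-1/C)\,\rho_j\delta\ge\frac{\kappa m}{32N}=\frac{\kappa}{128}\,\mathsf{Rate}.$$
Some realization of the random problem attains at least this average. Finally, $J\le\log_2\log_2C+3$ in general, and $J=3$ in the special case. ∎

## Appendix C: Proof of Theorem 2

Put $\Lambda=1+\ln N$, $\Psi(g)=g/H(g)$ and $\Psi(0)=0$. We track the potential
$$S_t=\mathbb E_{x\sim\rho,\,y\sim\pi_t}\Psi(G(x,y)).$$
Lemma 1 gives the following facts on $(0,1]$.

- The function $\Psi$ is increasing, and $\Psi(g/2)\le\Psi(g)/2$.
- The function $w(s)$ is nonincreasing, and $sw(s)$ is nondecreasing.
- We have $sw(s)\le1/H(s)\le1/C$, and $s^2w(s)=\Psi(s)$ for $s\ge1/N$.

For a predicted difference $p$ and a true difference $q$, put $s=\max\{|p|,|q|\}$ and
$$B(p,q)=\int_p^q(q-u)w(u)\,du,\qquad I=\int_p^qw(u)\,du,\qquad\gamma=|p-q|\,w(s).$$
Since $w\ge w(s)$ between $p$ and $q$,
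$$B(p,q)\ge\tfrac12(p-q)^2w(s). \tag{11}$$

**Lemma 5.** *We have $|I|\le4\Lambda\gamma$ and $|I|\le2\Lambda/C$. For every $\delta\in(0,1]$ and $1\le m\le\max\{M,H(\delta)\}$,*
$$\delta\gamma^2\le\frac{4\delta}{C^2m}+\frac{2B}{C}. \tag{12}$$

*Proof.* The function $w$ is constant on $[0,1/N]$ and $uw(u)$ is nondecreasing, so $\int_0^sw\le\Lambda sw(s)$. Hence $|I|\le2\Lambda sw(s)\le2\Lambda/C$. If $|p-q|\ge s/2$, this also gives $|I|\le4\Lambda\gamma$. Otherwise every point between $p$ and $q$ has absolute value at least $s/2$. Since $w(s/2)\le2w(s)$, we then have $|I|\le2\gamma$.

For (12), let $s_0=\delta/\sqrt m$. Lemma 1(c) gives $s_0w(s_0)\le1/(C\sqrt m)$. If $s\le s_0$, then $\gamma\le2sw(s)\le2/(C\sqrt m)$. If $s>s_0$, then $w(s)\le w(s_0)\le1/(C\delta)$, and (11) gives $\gamma^2\le2Bw(s)\le2B/(C\delta)$. ∎

At iteration $t$, let expectations be over a fresh sample, conditionally on the past. For $f\in\mathcal F$, define
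$$\mathcal E_t(f)=C\,\mathbb E\,B\big(f(x,y)-f(x,y'),\ r(x,y)-r(x,y')\big).$$
The next lemma bounds this regression error in terms of the current potential.

**Lemma 6.** *With conditional probability at least $1-e^{-d}$,*
$$\mathcal E_t(f_t)\le S_t/400+O(\Lambda^2/N).$$

*Proof.* Fix $f$, let $p$ and $q$ be the predicted and true differences, and let $D=R-R'$. The excess loss of $f$ over $f^\star$ on one sample is
$$X=\int_p^q(D-u)w(u)\,du=B+(D-q)I.$$
Thus $\mathbb E[CX]=\mathcal E_t(f)$. Both $|X|$ and $B$ are at most $2|I|\le4\Lambda/C$.

Write $G=G(x,y)$. Since $D^2\le|D|\le(1-R)+(1-R')$,
$$\mathrm{Var}(D\mid x,y,y')\le2c^\star(x)+2G+|q|.$$
We bound the product of $\gamma^2$ with each term. Inequality (12) with $(\delta,m)=(1,M)$ gives
$$c^\star\gamma^2\le\frac{4c^\star}{C^2M}+\frac{2B}C.$$
For $G>0$, inequality (12) with $(\delta,m)=(G,H(G))$ gives
$$G\gamma^2\le\frac{4\Psi(G)}{C^2}+\frac{2B}C,$$
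and this is trivial for $G=0$. Finally, (11) gives $|q|\gamma^2\le2B\,sw(s)\le2B/C$.

Using $\mathbb E\,c^\star/M\le1/N$ and $I^2\le16\Lambda^2\gamma^2$, we obtain
$$\mathbb E(CX)^2\le4\Lambda\,\mathcal E_t(f)+16\Lambda^2\big(8/N+8S_t+10\,\mathcal E_t(f)\big).$$
Apply Bernstein's inequality to $CX$ with failure probability $e^{-2d}$, and take a union bound over $\mathcal F$. The empirical mean of $X$ is nonpositive for $f_t$. Hence, with probability at least $1-e^{-d}$,
$$\mathcal E_t(f_t)\le O\Big(\Lambda\sqrt{\frac{\mathcal E_t(f_t)+S_t+1/N}{N}}+\frac\Lambda N\Big).$$
The lemma follows from the AM–GM inequality. ∎

Conversely, the regression error controls the next potential.

**Lemma 7.** $S_{t+1}\le S_t/2+1/N+100\,\mathcal E_t(f_t)$.

*Proof.* Fix $x$ and omit it from the notation. For every threshold $\tau$, the update (2) satisfies
$$\pi_{t+1}(f_t\ge\tau)=\min\{1,C\mu(f_t\ge\tau)\}\ge\pi^\star(f_t\ge\tau).$$
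We can therefore couple $y^+\sim\pi_{t+1}$ and $y^\star\sim\pi^\star$ so that $f_t(y^+)\ge f_t(y^\star)$. Draw $y\sim\pi_t$ independently, and put $g=G(y)$ and $g^+=G(y^+)$.

Let $(p_1,q_1)$ and $(p_2,q_2)$ be the predicted and true differences for the pairs $(y,y^\star)$ and $(y,y^+)$. Then $q_1=-g$, $q_2=g^+-g$ and $p_1\ge p_2$. With $e_i=|p_i-q_i|$, it follows that
$$g^+=q_2-q_1\le e_1+e_2.$$
We claim that
$$\Psi(g^+)\le\Psi(g)/2+1/N+50\big(B(p_1,q_1)+B(p_2,q_2)\big). \tag{13}$$
This is immediate if $g^+\le g/2$ or $g^+<1/N$. Otherwise $|q_1|,|q_2|\le2g^+$, and $e_i\ge g^+/2$ for some $i$. The number $s'=\max\{|p_i|,|q_i|,g^+\}$ then lies in $[1/N,1]$ and is at most $5e_i$. By (11),
$$B(p_i,q_i)\ge\tfrac12e_i^2w(s')\ge\Psi(s')/50\ge\Psi(g^+)/50,$$
which proves (13).

Both $\pi^\star$ and $\pi_{t+1}$ are at most $C\mu$, and $y$ is independent of $(y^\star,y^+)$ given $x$. So each $B(p_i,q_i)$ has expectation at most $\mathcal E_t(f_t)$. Taking expectations in (13) proves the lemma. ∎

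*Proof of Theorem 2.* By Lemmas 6 and 7, with probability at least $1-Te^{-d}$, every $t<T$ satisfies
$$S_{t+1}\le\tfrac34S_t+O(\Lambda^2/N).$$
Since $S_0\le1$ and $(3/4)^T\le1/N$, we get $S_T=O(\Lambda^2/N)$.

Let $\bar\delta=\max\{\delta^\star,\Delta\}$. A gap $G\ge\bar\delta$ satisfies $G=H(G)\Psi(G)\le H(\bar\delta)\Psi(G)$. A gap in $(0,\bar\delta)$ can occur only if $\bar\delta=\delta^\star$, and it is then at most $\delta^\star=H(\bar\delta)/N$. Therefore
$$\mathrm{Reg}(\pi_T)\le H(\bar\delta)\,(S_T+1/N)=O(\Lambda^2)\cdot\mathsf{Rate}.$$
If $d\ge2\ln N$, the failure event adds at most $T/N^2=O(1/N)$ to the expected regret. This is $O(\mathsf{Rate})$, because $\mathsf{Rate}\ge C/N$. ∎
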